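# The exact rate of least squares control variates over Vapnik–Chervonenkis classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that all functions in a Vapnik–Chervonenkis class are to be integrated from one independent sample of size $n$, using $d$ control variates fitted by ordinary least squares. We determine how small the worst-case error can be made by choosing the control variates. If the covering numbers grow with exponent $v>2$ and $n^{\gamma}\le d\le n/(\log n)^6$ for some $\gamma>0$, the answer is $d^{-1/v}\sqrt{(\log n)/n}$. The lower bound holds on a single class for every feature map, without assumptions on leverage or conditioning. The matching construction applies to every such class under an atomless distribution. We also show that, for all $d\le n$, the error is at least of order $n^{-1/2-1/v}(\log n)^{1/2-1/v}$, while other weights on the same sample achieve $n^{-1/2-1/v}$. Hence no choice of at most $n$ features makes least squares rate-optimal.

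## 1 Introduction

**Context.** In stochastic programming and in quantile estimation, one Monte Carlo sample has to serve a whole family $\mathcal F$ of integrands. Plassier, Portier and Segers (2020) showed that control variates can accelerate convergence uniformly over such a family. For a bounded Vapnik–Chervonenkis (VC) class, and under regularity conditions, their Theorem 3 bounds the worst-case error by

$$
O_{\mathbb P}\left(\sigma_n\sqrt{\frac{\log n}{n}}\,\Big(1+\sqrt{d\,\|q_n\|_\infty/n}\Big)\right).\tag{1}
$$

Here $d$ is the number of features, $q_n$ is their leverage function, and $\sigma_n$ is the largest $L^2$-distance from an integrand to their span.

**Framework.** The bound (1) concerns given features, but the user is free to choose them. They may be tailored to $\mathcal F$ and to $n$, and they may be heavy-tailed or almost collinear. We ask how far (1) can be improved when this freedom is fully used. An example with one particular feature map cannot settle the question: the lower bound has to defeat all of them.

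**Exact rate with an increasing number of control variates.** Let the covering numbers of $\mathcal F$ at radius $\eta$ be $O(\eta^{-v})$, with $v>2$. In the worst case $\sigma_n$ is at least of order $d^{-1/v}$, and $\|q_n\|_\infty\ge d$ always holds. Thus (1) stops improving at $d\asymp\sqrt n$, and it yields at best $n^{-1/2-1/(2v)}\sqrt{\log n}$. We prove that the best rate attainable with $d$ features is

$$
d^{-1/v}\sqrt{\frac{\log n}{n}},\qquad n^\gamma\le d\le \frac{n}{(\log n)^6}.
$$

So a suitable choice of features eliminates the last factor in (1), which doubles the gain in the exponent over plain Monte Carlo. No choice eliminates the logarithm.

**Comparison with other weights.** The logarithm is not imposed by the random design. On the class used in the lower bound, the same sample can be reweighted to have error $O_{\mathbb P}(n^{-1/2-1/v})$. Least squares with any $d\le n$ features is worse by a factor of order at least $(\log n)^{1/2-1/v}$.

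**Paper outline.** Section 2 introduces the estimator and the hard class. Section 3 states the results, and Section 4 describes their proofs. Section 5 treats general weights and discusses earlier work. Complete proofs are in the appendices.

## 2 Integrating a class of functions with control variates

**Least squares estimator.** Let $X_1,\dots,X_n$ be independent with law $P$ on $\mathcal X$, and let $P_n$ be their empirical distribution. A *feature map* $h$ is a finite vector of functions in $L^2(P)$ whose first component is $1$. It may depend on $n$, $P$ and $\mathcal F$, but not on the sample. The control variate estimate of $P(f)$ is the integral of the least squares fit of $f$. It equals $\sum_i w_if(X_i)$, where

$$
w_i=n^{-1}h(X_i)^\top G^{+}P(h),\qquad G=P_n(hh^\top),\tag{2}
$$

and $G^+$ is the Moore–Penrose inverse.

**Worst-case error.** We study

$$
R_n(h)=\sup_{f\in\mathcal F}\Big|\sum_{i=1}^n w_if(X_i)-P(f)\Big|.
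$$

**A hard class.** Let $P$ be the uniform distribution on $\{-1,1\}^{\mathbb N}$, let $\phi_j$ be the $j$th coordinate, and put

$$
\mathcal F_v=\{1\}\cup\{j^{-1/v}\phi_j:j\ge1\}.
$$

For $0<\eta<1$, this class is covered in supremum norm by $\eta^{-v}+2$ balls of radius $\eta$. By Bessel's inequality, one of $\phi_1,\dots,\phi_{2d}$ is at distance at least $1/\sqrt2$ from any given $d$-dimensional space. Hence $\sigma_n\ge(2d)^{-1/v}/\sqrt2$ on this class.

## 3 Optimal rate of the worst-case integration error

### 3.1 Notation

The feature map $h_n$ has at most $d_n$ components. The leverage function of a space with orthonormal basis $\hbar$ is $|\hbar|^2$, and $q_n$ denotes the leverage function of the span of $h_n$. Its integral is the dimension of that span.

We write $|\cdot|$ for the Euclidean and operator norms, $|\cdot|_p$ for the $\ell_p$-norm, and $\|\cdot\|_2$ for the $L^2(P)$-norm. Positive constants $c,C$ may change from line to line and do not depend on $n$.

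### 3.2 Conditions

**Condition 1.** We have $d_n\to\infty$, and one of the following holds:

- (a) $d_n\le n/(\log n)^6$;
- (b) $d_n=o(n)$ and $\|q_n\|_\infty\log d_n=o(n)$.

Alternative (a) restricts only the number of features. Every sequence of growing dimension allowed by Condition 1 of Plassier et al. (2020) satisfies (a) or (b).

**Condition 2.** The class $\mathcal F$ is countable and its members take values in $[-1,1]$. There are $A\ge1$ and $v>2$ such that, for every probability measure $\nu$ and every $0<\eta<1$, the class is covered by $(A/\eta)^v$ balls of radius $\eta$ in $L^2(\nu)$. The measure $P$ is atomless.

The class $\mathcal F_v$ satisfies Condition 2 with $A=3$.

### 3.3 Main results

**Theorem 1 (Lower bound for every choice of features).** *Let $\mathcal F=\mathcal F_v$ with $v>2$, and let $(h_n)$ satisfy Condition 1. For every $\epsilon>0$ there is $c>0$ such that*

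$$
\liminf_{n\to\infty}\ \mathbb P\left(R_n(h_n)\ge c\,d_n^{-1/v}\sqrt{\frac{\log d_n}{n}}\right)\ge1-\epsilon .
$$

At a small cost, the dimension may go all the way up to $n$.

**Theorem 2 (Lower bound up to interpolation).** *Let $\mathcal F=\mathcal F_v$ with $v>2$. There is $c>0$ such that, for all feature maps with at most $d_n\le n$ components, with probability tending to one,*

$$
R_n(h_n)\ge c\,(d_n\log n)^{-1/v}\sqrt{\frac{\log(d_n\log n)}{n}}.
$$

*In particular, $R_n(h_n)\ge c\,n^{-1/2-1/v}(\log n)^{1/2-1/v}$ with probability tending to one.*

**Theorem 3 (Matching construction).** *Assume Condition 2, and let $d_n\to\infty$ with $d_n\log n=o(n)$. There are feature maps with $\|q_n\|_\infty\le d_n$, and with at most $d_n$ components, such that*

$$
R_n(h_n)=O_{\mathbb P}\left(d_n^{-1/v}\sqrt{\frac{\log n}{n}}\right).
$$

**Corollary 1 (Exact rate).** *Let $n^\gamma\le d_n\le n/(\log n)^6$ for some $\gamma>0$. The rate $d_n^{-1/v}\sqrt{(\log n)/n}$ is attainable with at most $d_n$ features whenever Condition 2 holds, and no faster rate is attainable on $\mathcal F_v$. Among feature maps satisfying Condition 1(b), the same is true throughout the range $n^\gamma\le d_n=o(n/\log n)$.*

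Theorem 3 is an existence result: its features are built from $\mathcal F$ and $P$, and we make no claim about the cost of computing them. One gap remains. If the dimension is also optimized over $d\le n$, our results locate the exponent of $\log n$ between $1/2-1/v$ and $1/2+1/v$, but do not determine it.

## 4 Sketch of the proofs

For arbitrary features, the matrix $G$ need not concentrate and the estimator cannot be linearized. We use instead that (2) is a piecewise rational function of the $d$ features of each point. It follows that $O(d\log n)$ bits per point almost determine the normalized weights. These bits cannot predict a much larger number of independent signs, so one of the weighted sums of signs must be large.

**Proposition 1.** *There are universal constants $c,C_0>0$ with the following property. In the setting of Theorem 2, put $N_0=\lceil C_0d_n\log n\rceil$. With probability tending to one,*

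$$
\max_{j\le N_0}\Big|\sum_iw_i\phi_j(X_i)\Big|\ge c\max\left\{|w|,\ |w|_1\sqrt{\frac{\log N_0}{n}}\right\}.
$$

Theorem 2 follows at once. For Theorem 1, Proposition 1 shows that an accurate rule cannot have large weights. We expose a small part of the sample, after which the remaining points have small leverage. We then bias a randomly chosen coordinate by an amount that cannot be detected, and show that least squares fails to correct the bias.

The construction for Theorem 3 has two parts. The first gives good approximation with bounded leverage.

**Proposition 2.** *Assume Condition 2. Let $\mathcal F_0\subset\mathcal F$ be finite and let $\delta=2^{-J}$, $J\in\mathbb N$. There is a space $V_0\ni1$ with leverage at most $C\delta^{-v}$ such that each $f\in\mathcal F_0$ belongs to $\psi_f+V_0$, where*

$$
\|\psi_f\|_2\le C\delta,\qquad\|\psi_f\|_\infty\le C\delta^{1-v/2}.
$$

*The constant depends only on $(A,v)$.*

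Beyond $\sqrt n$ features, the bias of least squares can dominate its fluctuations. The second part adds a single control variate $e$ that controls this bias for all integrands at once.

**Proposition 3.** *Let $V=V_n\ni1$ have leverage $q\le Q=Q_n$, where $Q\log n=o(n)$. Suppose that there is $\chi\perp V$ with $|\chi|=1$ and $P(q\chi)\ge Q/3$. For large $n$, there exist a function $e\perp V$ with $\|e\|_2=1$ and $\|e\|_\infty\le C\sqrt Q$, with $C$ universal, and a random function $\lambda\in V+\mathbb Re$, such that:*

1. *With probability tending to one, $P_n(\lambda g)=P(g)$ for all $g\in V$, and $\max_i|\lambda(X_i)|\le3$.*
2. *For every $\kappa>0$ there is $C_\kappa$ such that, for large $n$ and every $\psi$ with $\|\psi\|_2\le1$ and $\|\psi\|_\infty\le\sqrt Q$,*
$$
\mathbb P\left(|P_n(\lambda\psi)-P(\psi)|>C_\kappa\sqrt{(\log n)/n}\right)\le n^{-\kappa}.
$$

## 5 Comparison with other weights

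**Theorem 4 (General weights avoid the logarithm).** *For $v>2$,*

$$
\inf_{w\in\mathbb R^n}\ \sup_{f\in\mathcal F_v}\Big|\sum_iw_if(X_i)-P(f)\Big|=O_{\mathbb P}(n^{-1/2-1/v}).
$$

The proof is a standard argument on random sections, as in Mendelson, Pajor and Tomczak-Jaegermann (2007), combined with duality. Together with Theorem 2, it shows that the logarithmic loss is due to least squares.

**Related results.** For one integrand, Portier and Segers (2019) obtain the oracle rate when $d\|q_n\|_\infty=o(n)$. Larger dimensions have been reached by changing the estimator or the sampling law. Migliorati and Nobile (2018) use a tailored density and a second sample. Neumayer, Schäfer and Ullrich (2026) construct positive exact rules on $O(d\log d)$ random nodes. In regression adjustment, Lei and Ding (2021) and Song (2025) subtract bias estimates, and Su et al. (2023) decorrelate the fit from the average. Theorem 3 leaves both the estimator and the sampling law unchanged. Removing a bias by adding a covariate has a precedent in Bang and Robins (2005), for a different kind of bias.

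For freely chosen points, Matoušek (1995) removed a similar logarithm from discrepancy bounds for set systems. Krieg and Sonnleitner (2020) showed that random points with suitable weights can be optimal on Sobolev classes. We know of no earlier lower bound showing that least squares loses a logarithm for every feature map.

Three ideas in the lower bounds are borrowed. The partition in Appendix B comes from Dudley's (1978) packing argument, used as in regularity lemmas for bounded VC dimension (Fox, Pach and Suk, 2019). Bounding leverages through a uniform subsample follows Cohen et al. (2015). The second moment calculation in Appendix C is the usual one in sparse detection (Ingster and Suslina, 2003).

## A Auxiliary lemmas

Results quoted from the literature are listed as (F1)–(F5) in Appendix F.

**Lemma 1.** *Let $\xi_1,\dots,\xi_n$ be independent signs and let $a\in\mathbb R^n$. Let $I_1,\dots,I_t$ be disjoint sets of indices on which $\mathbb P(\xi_i=1)\in[1/4,3/4]$. Then*

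$$
\mathbb P\Big(\Big|\sum_ia_i\xi_i\Big|\ge\frac14\sum_{l=1}^t|a_{I_l}|\Big)\ge\frac14\Big(\frac3{32}\Big)^t.
$$

*Proof.* Let $\xi'$ be an independent copy and put $\eta_i=(\xi_i-\xi_i')/2$. On the sets $I_l$ we have $\mathbb E\eta_i^4=\mathbb E\eta_i^2\ge3/8$. So the symmetric variable $S_l=\sum_{i\in I_l}a_i\eta_i$ satisfies $\mathbb ES_l^2\ge\frac38|a_{I_l}|^2$ and $\mathbb ES_l^4\le3(\mathbb ES_l^2)^2$. The Paley–Zygmund inequality gives $\mathbb P(S_l\ge|a_{I_l}|/4)\ge3/32$. The sum over the remaining indices is nonnegative with probability at least $1/2$. Finally, $\sum a_i\eta_i\ge x$ implies $|\sum a_i\xi_i|\ge x$ or $|\sum a_i\xi_i'|\ge x$. ∎

**Lemma 2.** *Let $F$ be a bounded symmetric function of $X_1,\dots,X_n$. Suppose that $F=F'+D+W$, where $F'$ does not depend on $X_n$, $|D|\le\beta$, and $\mathbb E[D^2\mid X_1,\dots,X_{n-1}]\le s^2$. Then $F-\mathbb EF=M+M'$, where*

$$
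\mathbb P\big(|M|>C(s\sqrt{nt}+\beta t)\big)\le2\exp(-t)\quad(t>0),\qquad\mathbb EM'^2\le n\,\mathbb EW^2 .
$$

*Proof.* Exchanging $X_i$ and $X_n$ gives $F=F_i'+D_i+W_i$. Put $\Delta_i=\mathbb E[\,\cdot\mid X_1,\dots,X_i]-\mathbb E[\,\cdot\mid X_1,\dots,X_{i-1}]$, so that $\Delta_iF_i'=0$. Take $M=\sum_i\Delta_iD_i$ and $M'=\sum_i\Delta_iW_i$. The increments of $M$ are bounded by $2\beta$ and have conditional variances at most $s^2$, so Bernstein's inequality for martingales applies. The increments of $M'$ are orthogonal. ∎

## B Proof of Proposition 1 and Theorem 2

Pad $h$ with zeros so that it has $d=d_n$ components. Put $\tilde w=w/|w|_\infty$, with $\tilde w=0$ if $w=0$. Let $T=n^4$, and take $n$ large.

**Step 1: Sign patterns.** Fix the last $n-1$ sample points $y$, and regard the weights as functions of $z=h(x)$, where $x$ is the first point. Write $h_i$ for the $i$th feature vector and $S=\sum_ih_ih_i^\top$. Since $h_i$ lies in the range of $S$,

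$$
w_i=\lim_{s\downarrow0}\frac{h_i^\top\operatorname{adj}(S+sI)P(h)}{\det(S+sI)}.
$$

Let $p_{i,r}(z)$ and $p_{0,r}(z)$ be the coefficients of $s^r$ in the numerator and the denominator. They are polynomials of degree at most $2n$. If $r$ is the first index with $p_{0,r}(z)\ne0$, then $w_i=p_{i,r}(z)/p_{0,r}(z)$.

Consider the polynomials

$$
p_{0,r},\qquad Tp_{i,r}-kp_{l,r}\qquad(0\le r\le d,\ \ 1\le i,l\le n,\ \ k\in\mathbb Z,\ |k|\le T).
$$

There are at most $n^8$ of them. Their signs determine the index $r$, the signs of the weights, an index of a weight of largest modulus, and each $\tilde w_i$ to within $1/T$. Thus two points $x,x'$ with the same sign pattern satisfy $|\tilde w(x,y)-\tilde w(x',y)|_\infty\le1/T$.

**Step 2: A partition of $\mathcal X$.** Define the pseudometric

$$
\rho(x,x')=\mathbb E|\tilde w(x,Y)-\tilde w(x',Y)|_\infty,\qquad Y\sim P^{n-1}.
$$

If $\rho(x,x')>3/T$, the sign patterns of $x$ and $x'$ differ with probability at least $1/T$.

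Suppose that $K\ge2$ points are pairwise more than $3/T$ apart. By a union bound, there are $\lceil2T\log K\rceil$ values of $y$ whose combined sign patterns distinguish all these points. By (F1),

$$
K\le\big(Cn^{13}(\log K)/d\big)^d,
$$

which implies $\log K\le Cd\log n$. A maximal separated set therefore yields a measurable partition of $\mathcal X$ into $K\le\exp(Cd\log n)$ cells of diameter at most $6/T$.

Draw $X_i'$ from $P$ conditioned on the cell of $X_i$, independently given the cells, and put $\bar w=\tilde w(X_1',\dots,X_n')$. Replace the points one at a time. At each replacement, the other points have law $P^{n-1}$ and are independent of $(X_i,X_i')$. As the weights are permutation equivariant, $\mathbb E|\tilde w-\bar w|_1\le6n^2/T$. Hence

$$
\mathbb P(|\tilde w-\bar w|_1>1/n)\le6/n.\tag{3}
$$

**Step 3: Most signs remain unpredictable.** Let $\pi_{ij}$ be the conditional probability that $\phi_j(X_i)=1$, given the cell of $X_i$ and its first $j-1$ coordinates. Call the entry $(i,j)$ *biased* if $\pi_{ij}\notin[1/4,3/4]$. Put

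$$
a_{ij}=\sqrt{\pi_{ij}/2}+\sqrt{(1-\pi_{ij})/2}.
$$

Then $a_{ij}\le1$, and $a_{ij}\le0.97$ for biased entries.

Let $\mu_{ij}\in\{\pi_{ij},1-\pi_{ij}\}$ be the conditional probability of the sign actually observed. Given that $X_i$ lies in a cell $B$, successive conditioning shows that $\prod_{j\le N_0}(2\mu_{ij})^{-1/2}a_{ij}^{-1}$ has mean one. Moreover, $\prod_{j\le N_0}2\mu_{ij}\le1/P(B)$. It follows that

$$
\mathbb E\prod_{j\le N_0}a_{ij}^{-1}\le\sum_B\sqrt{P(B)}\le\sqrt K.
$$

So row $i$ has more than $N_0/4$ biased entries with probability at most $\sqrt K\,0.97^{N_0/4}$. This is at most $n^{-2}$ if $C_0$ is large. With probability at least $1-1/n$, no row has that many.

**Step 4: Revealing the columns.** Condition on $X'$, which fixes the cells and $\bar w$, and reveal the columns $(\phi_j(X_i))_{i\le n}$ in order. Given the past, the entries of column $j$ are independent with parameters $\pi_{ij}$.

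Call a column *good* if its unbiased entries carry at least half of $|\bar w|_1$. This is known before the column is revealed. On the event of Step 3, at least $N_0/2$ columns are good.

Put $t=\lfloor(\log N_0)/5\rfloor$. In a good column, split the unbiased entries into $t$ blocks of size at most $2n/t$. By Lemma 1 and the Cauchy–Schwarz inequality,

$$
\Big|\sum_i\bar w_i\phi_j(X_i)\Big|\ge\frac18|\bar w|_1\sqrt{\frac t{2n}}
$$

with conditional probability at least $N_0^{-1/2}/4$. The probability that at least $N_0/2$ columns are good and all of them fail is at most $(1-N_0^{-1/2}/4)^{N_0/2}$, which tends to zero.

Repeat the argument with $t=1$, calling a column good if its unbiased entries carry half of $\sum_i\bar w_i^2$. This gives a column whose sum has modulus at least $|\bar w|/6$.

If $w\ne0$, then $|\tilde w|_1\ge|\tilde w|\ge1$. So (3) allows us to replace $\bar w$ by $\tilde w$ in both bounds, at the cost of a constant. Proposition 1 follows by homogeneity.

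For Theorem 2, if $|w|_1<1/2$, the error on the integrand $1$ exceeds $1/2$. Otherwise, apply Proposition 1 and use $j^{-1/v}\ge N_0^{-1/v}$ for $j\le N_0$. The last assertion of the theorem is the case $d_n=n$. ∎

## C Proof of Theorem 1

Write $d=d_n$, $L=\log n$ and $r_n=d^{-1/v}\sqrt{(\log d)/n}$. If the theorem fails, there are $\epsilon>0$ and $c_n\to0$ such that the event

$$
\mathcal A=\{R_n(h_n)\le c_nr_n\}
$$

has probability at least $2\epsilon$ along a subsequence. We work along that subsequence. Steps 1 and 2 concern case (a). Case (b) joins the argument at the end of Step 2.

**Step 1: Exposing the points of high leverage.** By Proposition 1, on $\mathcal A$ and outside an event of vanishing probability,

$$
n|w|^2\le\Lambda^2,\qquad\text{where }\Lambda^2=CL^{1+2/v}=o(L^2).\tag{4}
$$

Put $\theta=L^{-2}$, $n_0=\lceil n/L^2\rceil$, $S_0=\sum_{i\le n_0}h(X_i)h(X_i)^\top$, and

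$$
\mathcal X_0=\{x:\ h(x)\in\operatorname{range}(S_0),\ \ h(x)^\top S_0^+h(x)\le\theta\}.
$$

If $X_{n_0+1}\notin\mathcal X_0$, its diagonal entry in the hat matrix of the first $n_0+1$ points is at least $\theta/2$. By exchangeability, this entry has mean at most $d/n_0$. Hence

$$
\mathbb E P(\mathcal X_0^c)\le2d/(\theta n_0)\le2L^{-2}.
$$

Expose the first $n_0$ points, together with the indices and values of all later points outside $\mathcal X_0$. Given these data, the remaining $m$ points are independent with law $\mu=P(\cdot\mid\mathcal X_0)$. We have $\mathbb E(n-m)\le4n/L^2$. By Markov's inequality, (4) and (F3), we can fix the exposed data for each large $n$ so that:

- $P(\mathcal X_0)\ge1/2$ and $(n-m)\Lambda^2/n\to0$;
- the exposed rows of $(\phi_j(X_i))_{i,j\le n}$ form a matrix of norm at most $C\sqrt n$;
- the event $\mathcal A'=\mathcal A\cap\{n|w|^2\le\Lambda^2\}$ has conditional probability at least $\epsilon$.

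From now on, all probabilities are conditional on these data.

The range of $G$ is the span of the exposed feature vectors. Restrict to this space and let $b$ be the projection of $P(h)$ onto it. Multiplying $h$ and $b$ by $(\mathbb EG)^{-1/2}$ leaves the weights unchanged. We may therefore assume that

$$
w_i=n^{-1}h(X_i)^\top G^{-1}b,\qquad\mathbb EG=I,\qquad|h|^2\le n\theta\ \text{ on }\mathcal X_0,\qquad\mu(hh^\top)\preceq2I.\tag{5}
$$

**Step 2: A region that carries weight.** Put $\bar\lambda=h^\top b$. By (F2), $|G-I|=o_{\mathbb P}(1)$. Since $n|w|^2=b^\top G^{-1}b$ and $\mathbb P(\mathcal A')\ge\epsilon$, the deterministic vector $b$ satisfies $|b|^2\le2\Lambda^2$ for large $n$. Thus $\theta|b|^2\to0$, and (F2) gives $|G^{-1}b-b|=o_{\mathbb P}(1)$.

By the Cauchy–Schwarz and Chebyshev inequalities, the unexposed weights therefore sum to $(m/n)\mu(\bar\lambda)+o_{\mathbb P}(1)$. On $\mathcal A'$, the exposed weights have $\ell_1$-norm at most $\Lambda\sqrt{(n-m)/n}\to0$. On the same event, the sum of all weights tends to one, because $1\in\mathcal F_v$. Hence $\mu(\bar\lambda)\to1$. Also $\mu(\bar\lambda^2)\le2|b|^2\le L^2$ for large $n$.

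The sets $\{\bar\lambda<1/4\}$ and $\{\bar\lambda\ge4L^2\}$ each contribute at most $1/4$ to $\mu(\bar\lambda)$. Writing $p_a=\mu(a\le\bar\lambda<2a)$, we get $\sum_aap_a\ge1/8$, where $a$ runs over the powers of two in $[1/4,4L^2]$.

Put $\zeta=1/2+1/v<1$. Since $ap_a=(ap_a^\zeta)^{1/\zeta}a^{1-1/\zeta}$ and $\sum_aa^{1-1/\zeta}\le C$, there is a level $a$ such that $p=p_a$ satisfies

$$
ap^{1/2+1/v}\ge c,\qquad\text{and consequently}\qquad a^2p\ge c,\qquad p\ge cL^{-4}.\tag{6}
$$

In case (b), expose nothing and let $h$ be an orthonormal basis of the feature space. Take $\mathcal X_0=\mathcal X$, $\mu=P$, $m=n$, $b=P(h)$ and $\theta=\|q_n\|_\infty/n$. Then $|b|=1$ and $\bar\lambda=1$. Relations (5) hold whenever $G$ is invertible, and (6) holds with $a=p=1$.

In both cases $\theta\log d\to0$ and $\theta|b|^2\to0$. Let $\nu=\mu(\cdot\mid a\le\bar\lambda<2a)$. Then $\nu\le(2/p)P$ and $\nu(hh^\top)\preceq(2/p)I$.

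**Step 3: An undetectable perturbation.** Fix $M\ge1$, to be chosen later, and put

$$
N=\lceil Md/p\rceil,\qquad\tau=\sqrt{(\log N)/(np)}.
$$

In both cases $N\le n$ for large $n$, and $\tau(1+|b|)\to0$. Bessel's inequality, applied to $d\nu/dP$, gives

$$
\sum_j\nu(\phi_j)^2\le2/p,\qquad\sum_{j\ne j'}\nu(\phi_j\phi_{j'})^2\le4/p.\tag{7}
$$

Let $\Gamma$ be the covariance matrix of $(\phi_j)_{j\le N}$ under $\nu$. Its entries are at most one in modulus. It is dominated by the second moment matrix, so its squared Frobenius norm is at most $N+4/p\le5N$.

Draw $J$ uniformly from $\{1,\dots,N\}$ and, independently, $U$ uniformly from $[-1/2,1/2]$. Given $(J,U)$, draw the $m$ unexposed points independently from

$$
(\mu-\tau p\,\nu)+\tau p\,\nu_{J,U},\qquad\text{where }\nu_{J,U}=\big(1+U\{\phi_J-\nu(\phi_J)\}\big)\nu\le2\nu.\tag{8}
$$

With $(J',U')$ an independent copy of $(J,U)$, the chi-square divergence of the resulting mixture from $\mu^m$ is

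$$
\mathbb E(1+\tau^2pUU'\Gamma_{JJ'})^m-1\le\mathbb EN^{|\Gamma_{JJ'}|/4}-1\le N^{1/4}\,\mathbb E|\Gamma_{JJ'}|\le\sqrt5\,N^{-1/4}.
$$

This tends to zero. So $\mathcal A$ has probability at least $\epsilon-o(1)$ under the mixture. We work under the mixture for the rest of the proof.

**Step 4: The response of least squares.** Let $Y_1,\dots,Y_k$ be the points drawn from the second component of (8). Let $\mathcal S$ consist of all other points, including the exposed ones. The pair $(\mathcal S,k)$ is independent of $(J,U)$. Moreover, $n\tau p\to\infty$ and $k/(n\tau p)\to1$ in probability.

Put $G_0=n^{-1}\sum_{x\in\mathcal S}h(x)h(x)^\top$. Since $|\mathbb EG_0-I|\le\tau$, (F2) shows that $G_0\succeq I/2$ with probability tending to one, and that

$$
\delta:=|G_0^{-1}b-b|=o_{\mathbb P}(1).
$$

We restrict to the event $G_0\succeq I/2$.

Let $\hat\beta_j$ be the least squares coefficient vector of $\phi_j$ on $\mathcal S$. Let $H$ be the matrix with rows $h(Y_l)^\top$, and put $z=HG^{-1}b$, so that $Y_l$ has weight $z_l/n$. We have $\sum_iw_ih(X_i)=b$, and the residuals on $\mathcal S$ are orthogonal to the weights on $\mathcal S$. Therefore

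$$
\sum_iw_i\phi_J(X_i)=b^\top\hat\beta_J+\frac1n\sum_{l=1}^kz_l\phi_J(Y_l)-\frac1nz^\top H\hat\beta_J.\tag{9}
$$

For any vector $y$ determined by $(\mathcal S,k,J,U)$,

$$
\mathbb E\big[|Hy|^2\mid\mathcal S,k,J,U\big]\le4k|y|^2/p.\tag{10}
$$

We first compare $z$ with $\bar z=Hb=(\bar\lambda(Y_l))_l$. With $B=HG_0^{-1}H^\top/n$, we have $z=(I+B)^{-1}HG_0^{-1}b$. Since $B(I+B)^{-2}B\preceq B$,

$$
|z-\bar z|\le|H(G_0^{-1}b-b)|+(\bar z^\top B\bar z)^{1/2}.
$$

By (10) and (6), the square of the first term has conditional mean at most $Cka^2\delta^2$. For the second term, $\bar z^\top B\bar z\le(2/n)|\sum_l\bar\lambda(Y_l)h(Y_l)|^2$, whose conditional mean is at most

$$
\frac2n\Big(4a^2kn\theta+\frac{16a^2k^2}{p}\Big)=ka^2\Big(8\theta+\frac{32k}{np}\Big).
$$

As $k/(np)=O_{\mathbb P}(\tau)$, we conclude that

$$
|z-\bar z|=o_{\mathbb P}(a\sqrt k).\tag{11}
$$

In particular, $|z|\le3a\sqrt k$ with probability tending to one.

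Next, let $\Phi=(\phi_j(x))_{x\in\mathcal S,\,j\le N}$. Its unexposed rows are distributed as a subsample of $m$ independent draws from $\mu\le2P$. By (F3) and Step 1, $|\Phi|\le C\sqrt n$ except with probability $2^{n+1}\exp(-n)$. The hat matrix of $\mathcal S$ has rank at most $d$, so on this event

$$
\sum_{j\le N}|\hat\beta_j|^2\le2\sum_{j\le N}\hat\beta_j^\top G_0\hat\beta_j\le\frac{2d}n|\Phi|^2\le Cd.
$$

Averaging (10) over $J$ gives

$$
\mathbb E\big[|H\hat\beta_J|^2\mid\mathcal S,k\big]\le Ckd/(pN)\le Ck/M,\tag{12}
$$

where $C$ does not depend on $M$.

Finally, Chebyshev's inequality gives

$$
\frac1k\sum_l\bar z_l\phi_J(Y_l)=\nu(\bar\lambda\phi_J)+U\big\{\nu(\bar\lambda)-\nu(\bar\lambda\phi_J)\nu(\phi_J)\big\}+o_{\mathbb P}(a).\tag{13}
$$

The expression in braces is at least $a(1-2|\nu(\phi_J)|)$. By (7), $\mathbb E\nu(\phi_J)^2\le2/d\to0$.

**Step 5: Conclusion.** Combining (9), (11), (12) and (13), we obtain

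$$
\sum_iw_i\phi_J(X_i)=\frac{ka}n\big(T_1+T_2U+\xi+o_{\mathbb P}(1)\big).
$$

Here $(T_1,T_2)$ is a function of $(\mathcal S,k,J)$ and is thus independent of $U$. We have $T_2\ge1/2$ with probability tending to one, and $\limsup\mathbb P(|\xi|>\eta)\le C/(M\eta^2)$ for each $\eta>0$. Since $U$ is uniform, $\mathbb P(|T_1+T_2U|\le3\eta)\le12\eta+o(1)$.

Choose $\eta=\epsilon/50$, and then $M$ such that $C/(M\eta^2)\le\epsilon/4$. For large $n$, with probability at least $1-\epsilon/2$,

$$
R_n(h_n)\ge N^{-1/v}\,\frac{\eta\,a\tau p}{2}\ge c\,ap^{1/2+1/v}\,r_n\ge c'r_n,
$$

where the last inequality is (6). Thus $\mathcal A$ eventually has probability at most $\epsilon/2$ under the mixture. This contradicts Step 3. ∎

## D Proof of Propositions 2 and 3 and Theorem 3

### Proof of Proposition 2

**Step 1: Chaining for one measure.** Let $\nu$ be a finitely supported probability measure and put $\mu=(P+\nu)/2$. For $0\le k\le J$, choose a $2^{-k}$-net of $\mathcal F_0$ in $L^2(\mu)$, contained in $\mathcal F_0$ and of size at most $C2^{kv}$.

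Give each point of the $k$th net a nearest parent in the preceding net, with parent $0$ when $k=0$. Call the difference between a point and its parent a *link* of level $k$. Its norm is at most $2^{1-k}$.

Put $s=(v-2)/2>0$ and $\alpha_k^2=\delta^{-2}2^{(J-k)s}$. Let $g$ be the vector of all links, those of level $k$ being multiplied by $\alpha_k$. Then

$$
\nu(|g|^2)\le C\sum_k\alpha_k^22^{k(v-2)}\le D,\qquad\text{where }D=C\delta^{-v}.
$$

Following the chain from the point of the last net nearest to $f\in\mathcal F_0$, we get

$$
f=\beta_f^\top g+\rho_f,\qquad|\beta_f|^2\le\sum_k\alpha_k^{-2}\le C\delta^2,\qquad\|\rho_f\|_2\le2\delta,\qquad\|\rho_f\|_\infty\le2.\tag{14}
$$

**Step 2: A pointwise bound.** Since $\mathcal F_0$ is finite, only finitely many vectors $g^{(1)},\dots,g^{(K)}$ arise as $\nu$ varies. By Step 1, the convex hull of the points $(|g^{(r)}(x)|^2)_{r\le K}$, $x\in\mathcal X$, is disjoint from $(D,\infty)^K$. A separating hyperplane gives a probability vector $(t_r)$ with $\sum_rt_r|g^{(r)}|^2\le D$ everywhere.

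Concatenate the vectors $\sqrt{t_r}\,g^{(r)}$, and likewise the coefficients $\sqrt{t_r}\,\beta_f^{(r)}$. The resulting $g$ satisfies (14) and $|g|^2\le D$.

**Step 3: Principal components.** Put $\tilde g=g-P(g)$. Let $\Pi$ be the projection onto the eigenvectors of $P(\tilde g\tilde g^\top)$ with eigenvalue at least one. Let $V_0$ be spanned by $1$ and the components of $\Pi\tilde g$. Its leverage is at most $1+|\tilde g|^2\le1+4D$.

Take $\psi_f=\rho_f+\beta_f^\top(I-\Pi)\tilde g$. The last term has $L^2$-norm at most $|\beta_f|$ and supremum norm at most $2|\beta_f|\sqrt D$. ∎

### Proof of Proposition 3

Call a quantity *negligible*, and denote it by $\varepsilon_n$, if it is $O(n^{-\kappa})$ for every $\kappa$. Statements involving a point $x$ hold uniformly for $P$-almost every $x$.

Let $h$ be an orthonormal basis of $V$ and put $b=P(h)$. Then $|b|=1$ and $b^\top h=1$. Write

$$
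P_n'=n^{-1}\sum_{i<n}\delta_{X_i},\qquad G'=P_n'(hh^\top),\qquad\Omega'=\{G'\succeq I/2\}\subset\Omega=\{G\succeq I/2\}.
$$

By (F2), there is $\eta_n\to0$ such that both $\Omega'$ and $|G-I|\le\eta_n$ hold outside an event of negligible probability. Let $\hat\psi$ be the least squares fit of $\psi$ in $V$.

**Step 1: The additional control variate.** On the orthogonal complement $V^\perp$ of $V$ in $L^2(P)$, define

$$
B(u,\psi)=\mathbb E\big[1_\Omega P_n\{(u-\hat u)(\psi-\hat\psi)\}\big],\qquad\ell(\psi)=\mathbb E[1_\Omega P(\hat\psi)].
$$

For $\psi\in V^\perp$ we have $\mathbb E|P_n(h\psi)|^2\le Q\|\psi\|_2^2/n$. It follows that $|\ell(\psi)|\le2\sqrt{Q/n}\,\|\psi\|_2$ and

$$
\{\mathbb P(\Omega')-2Q/n\}\|\psi\|_2^2\le B(\psi,\psi)\le\|\psi\|_2^2.
$$

For large $n$, the Riesz representation theorem gives $u\in V^\perp$ with $B(u,\cdot)=-\ell$ and $\|u\|_2\le1$. Put

$$
\lambda=1_\Omega\big[u+h^\top G^{-1}\{b-P_n(hu)\}\big].
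$$

On $\Omega$, this is the unique element of $u+V$ that satisfies $P_n(\lambda g)=P(g)$ for all $g\in V$. For $\psi\in V^\perp$, we have $\mathbb EP_n(\lambda\psi)=\ell(\psi)+B(u,\psi)=0$. Hence

$$
\mathbb EP_n(\lambda\psi)=\mathbb P(\Omega)P(\psi)\quad\text{for all }\psi\in L^2(P),\qquad\mathbb E[\lambda(X_n)\mid X_n=x]=\mathbb P(\Omega).\tag{15}
$$

In the second identity, the coefficient of $u(x)$ is at least $\mathbb P(\Omega')(1-2Q/n)\ge1/2$. The remaining term on the left has modulus at most $2\sqrt Q(1+\sqrt Q)$. So $|u|\le10Q$. All variables below are consequently bounded by a fixed power of $n$, and events of negligible probability contribute negligibly to their moments.

**Step 2: The weights are bounded.** Define $\lambda'$ as $\lambda$, with $(\Omega',G',P_n')$ in place of $(\Omega,G,P_n)$. Put

$$
K(x,y)=1_{\Omega'}h(x)^\top G'^{-1}h(y),\qquad\vartheta(x)=\{1+K(x,x)/n\}^{-1}.
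$$

Then $|K|\le2Q$, $\int K(x,y)^2\,dP(y)\le4Q$ and $1-2Q/n\le\vartheta\le1$. The uniqueness in Step 1 shows that, on $\Omega'$,

$$
\lambda(x)=\lambda'(x)-n^{-1}K(x,X_n)\,(\vartheta\lambda')(X_n),\qquad\lambda(X_n)=(\vartheta\lambda')(X_n).\tag{16}
$$

By (15), $\mathbb E(\vartheta\lambda')(x)=1+\varepsilon_n$.

Write $\lambda'=\lambda^\flat+\lambda^\sharp$, where $\lambda^\flat$ is $\lambda'$ clipped to $[-2,2]$. Put $Z=\mathbb E\|\lambda^\sharp\|_2^2$ and $\bar\lambda(x)=\mathbb E\lambda'(x)$. Then

$$
|\bar\lambda(x)-1|\le\frac{2Q}n\big(2+\mathbb E|\lambda^\sharp(x)|\big)+\varepsilon_n.\tag{17}
$$

Apply Lemma 2 with $F=\lambda(x)$, $F'=\lambda'(x)$ and $D=-n^{-1}K(x,X_n)(\vartheta\lambda^\flat)(X_n)$. We may take $\beta=4Q/n$ and $s=4\sqrt Q/n$. Thus $\mathbb P(|M|>1/2)\le2\exp(-cn/Q)$, which is negligible. By (16), the remainder $W=W(x)$ satisfies

$$
\int\mathbb EW(x)^2\,dP(x)\le\frac{4QZ}{n^2}+\varepsilon_n,\qquad\mathbb EW(x)^2\le\frac{4Q^2Z}{n^2}+\varepsilon_n.\tag{18}
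$$

Now $\lambda'(x)=\bar\lambda(x)+M+M'-(D-\mathbb ED)-(W-\mathbb EW)$. For large $n$, on the event $|M|\le1/2$, inequality (17) therefore gives

$$
|\lambda^\sharp(x)|\le\frac{2Q}n\mathbb E|\lambda^\sharp(x)|+|M'|+|W-\mathbb EW|.
$$

Taking second moments and absorbing the first term, we obtain

$$
\mathbb E\lambda^\sharp(x)^2\le Cn\,\mathbb EW(x)^2+\varepsilon_n.
$$

Integrate over $x$ and use the first bound in (18). This gives $Z\le C(Q/n)Z+\varepsilon_n$, so $Z$ is negligible. The second bound in (18) then shows that $\mathbb E\lambda^\sharp(x)^2$ is negligible uniformly in $x$. By (17),

$$
|\bar\lambda-1|\le5Q/n.\tag{19}
$$

By (16), $\mathbb P(|\lambda(X_n)|>3)\le Z+\mathbb P(\Omega'^c)$. A union bound proves the first assertion.

**Step 3: Concentration.** Let $\|\psi\|_2\le1$ and $\|\psi\|_\infty\le\sqrt Q$. Let $\hat\psi'$ be the fit of $\psi$ on the first $n-1$ points. By (16), on $\Omega'$,

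$$
P_n(\lambda\psi)=P_n'(\lambda'\psi)+n^{-1}\{\vartheta\lambda'(\psi-\hat\psi')\}(X_n).
$$

By (F2) in dimension one, the event $\Omega''=\Omega'\cap\{P_n'(\psi^2)\le2\}$ fails with negligible probability. On $\Omega''$ we have $\|\hat\psi'\|_2\le2$ and $\|\hat\psi'\|_\infty\le2\sqrt Q$.

Apply Lemma 2 with $F=P_n(\lambda\psi)$, $F'=P_n'(\lambda'\psi)$ and

$$
D=n^{-1}1_{\Omega''}\{\vartheta\lambda^\flat(\psi-\hat\psi')\}(X_n),\qquad\beta=6\sqrt Q/n,\qquad s=6/n.
$$

The remainder has a negligible second moment, because $Z$ is negligible. Taking $t=(\kappa+1)\log n$, and using (15) and $Q\log n=o(n)$, proves the second assertion.

**Step 4: Leverage of the additional control variate.** The projection of $\bar\lambda-1$ onto $V^\perp$ is $\mathbb P(\Omega')u$. Its projection onto $V$ has supremum norm at most $\sqrt Q\,\|\bar\lambda-1\|_2$. So (19) gives $|u|\le CQ^{3/2}/n$.

For a lower bound on $\|u\|_2$, put $\Delta=G-I$ and $y=P_n(h\chi)$. On $\Omega$,

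$$
P(\hat\chi)=b^\top y-b^\top\Delta y+b^\top\Delta G^{-1}\Delta y.
$$

The first term has mean zero. Since $\Delta b=P_n(h)-b$, we have $\mathbb E[b^\top\Delta y]=P(q\chi)/n\ge Q/(3n)$. The last term contributes at most $2\eta_n\mathbb E[|\Delta b|\,|y|]+\varepsilon_n\le2\eta_nQ/n+\varepsilon_n$. Hence, for large $n$,

$$
\|u\|_2\ge|B(u,\chi)|=|\ell(\chi)|\ge Q/(4n).
$$

After a change on a null set, $e=u/\|u\|_2$ satisfies $\|e\|_\infty\le C\sqrt Q$. ∎

### Proof of Theorem 3

**Step 1: The features.** Let $\mathcal F_0\subset\mathcal F$ be a $1/n$-net in $L^2(P)$ of size at most $Cn^v$. Apply Proposition 2 with a dyadic $\delta\asymp d_n^{-1/v}$. Choose an integer $m\asymp\delta^{-v}$ that bounds the leverage $q_0$ of $V_0$.

By (F5), there is a partition $B_1,\dots,B_{4m}$ of $\mathcal X$ such that $P(g1_{B_l})=P(g)/(4m)$ for all $l$, for all $g\in V_0$ and for $g=q_0$. Let $V$ be spanned by $V_0$ and the functions

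$$
\sqrt{2m}\,(1_{B_{2l-1}}-1_{B_{2l}}),\qquad l=1,\dots,m.
$$

These are orthonormal and orthogonal to $V_0$. Let $\chi=1$ on $B_1\cup\dots\cup B_{2m}$ and $\chi=-1$ elsewhere. Then $\chi\perp V$, the leverage of $V$ is $q=q_0+2m1_{\{\chi=1\}}$, and $P(q\chi)=m$.

Proposition 3 therefore applies with $Q=3m$. Let $h_n$ be a basis of $V^+=V+\mathbb Re$ with first component $1$. Its leverage is at most $C\delta^{-v}$. This is at most $d_n$ if the constant in the choice of $\delta$ is large enough.

**Step 2: The error.** For $f\in\mathcal F$, let $f_0$ be a nearest point of $\mathcal F_0$. The class

$$
\{|f-f'|:f,f'\in\mathcal F,\ \|f-f'\|_2\le1/n\}
$$

is bounded by $2$ and has covering exponent $2v$. By (F4),

$$
\sup_{f\in\mathcal F}P_n|f-f_0|=O_{\mathbb P}((\log n)/n).\tag{20}
$$

By (F2), with probability tending to one, $P_n(g^2)\ge\|g\|_2^2/2$ for all $g\in V^+$. On this event the estimator is exact on $V^+$. Its error for $f$ then equals its error for $\psi=\psi_{f_0}+f-f_0$.

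Write the fit of $\psi$ in $V^+$ as $g+te$, with $g\in V$. Then $t^2\le2P_n(\psi^2)$, and the estimate of $P(\psi)$ is $P(g)$. Since $\lambda\in V^+$, the normal equations and the first assertion of Proposition 3 give $P_n(\lambda\psi)=P(g)+tP_n(\lambda e)$. The error is thus at most

$$
|P_n(\lambda\psi_{f_0})-P(\psi_{f_0})|+3P_n|f-f_0|+\frac1n+\sqrt{2P_n(\psi^2)}\,|P_n(\lambda e)|.
$$

The second assertion of Proposition 3 applies to $e/C$ and to each $\psi_{f_0}/(C\delta)$. By a union bound over $\mathcal F_0$, the first term is $O_{\mathbb P}(\delta\sqrt{(\log n)/n})$ uniformly in $f$. Also $P_n(\lambda e)=O_{\mathbb P}(\sqrt{(\log n)/n})$.

Finally, (F2) in dimension one, a union bound and (20) give $\sup_fP_n(\psi^2)=O_{\mathbb P}(\delta^2+(\log n)/n)$. Since $(\log n)/n=o(\delta^2)$, all four terms are $O_{\mathbb P}(\delta\sqrt{(\log n)/n})$. ∎

## E Proof of Theorem 4

Put $\phi_0=1$. For a finite sum $f=\sum_{j\ge0}a_j\phi_j$, define $\|f\|_*=|a_0|+\sum_{j\ge1}j^{1/v}|a_j|$. Let $r=Mn^{-1/2-1/v}$ and

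$$
\mathcal K=\{f:\|f\|_*\le1,\ \|f\|_2=r\}.
$$

By Khintchine's inequality, $P|f|\ge r/\sqrt3$ on $\mathcal K$.

Let $\xi_j=n^{-1/2}\sum_is_i\phi_j(X_i)$, where the $s_i$ are independent fair signs. For $\kappa\in(0,1)$, put $t_j=(j/(\kappa n))^{1/v}$. On $\mathcal K$,

$$
\Big|\sum_ja_j\xi_j\Big|\le(\kappa n)^{-1/v}+r\Big\{\sum_{j\ge0}(|\xi_j|-t_j)_+^2\Big\}^{1/2}.
$$

By Hoeffding's inequality, the sum in braces has mean at most $C\sum_j\exp(-t_j^2/2)\le C\kappa n$ for large $n$. Symmetrization and contraction now give

$$
\mathbb E\sup_{f\in\mathcal K}\big|P_n|f|-P|f|\big|\le Cr\big(\kappa^{-1/v}/M+\sqrt\kappa\big).
$$

Given $\epsilon>0$, choose $\kappa$ small and then $M$ large. With probability at least $1-\epsilon$, no member of $\mathcal K$ vanishes on the whole sample. By scaling, every $f$ that vanishes on the sample then satisfies $|P(f)|\le\|f\|_2\le r\|f\|_*$.

By the Hahn–Banach theorem, the restriction of $P$ to these functions extends to a linear functional $\ell$ with $|\ell(f)|\le r\|f\|_*$ for all finite sums $f$. The functional $P-\ell$ vanishes whenever $f(X_1)=\dots=f(X_n)=0$, so it has the form $\sum_iw_if(X_i)$. Since $\|f\|_*=1$ on $\mathcal F_v$, these weights have error at most $r$. ∎

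## F Results quoted from the literature

**(F1)** (Warren, 1968; in the form of Goldberg and Jerrum, 1995.) A family of $s\ge d$ real polynomials of degree at most $D\ge1$ in $d$ variables has at most $(CDs/d)^d$ sign patterns in $\{-,0,+\}^s$, with $C$ universal.

**(F2)** (Matrix Bernstein inequality; Tropp, 2015.) Let $W_i$ be independent positive semidefinite $d\times d$ matrices with $|W_i|\le\theta$ and $\sum_i\mathbb EW_i\preceq I$. Put $W=\sum_i(W_i-\mathbb EW_i)$. Then $\mathbb P(|W|\ge t)\le2d\exp(-t^2/(3\theta))$ for $0<t\le1$. We also use the elementary bound $\mathbb E|Wb|^2\le\theta|b|^2$.

**(F3)** (Vershynin, 2018, Theorem 4.4.5.) An $n\times n$ matrix of independent fair signs has norm at most $C\sqrt n$ with probability at least $1-2\exp(-n)$.

**(F4)** (Giné and Guillou, 2001, Proposition 2.1, with symmetrization.) Let a countable class of functions be bounded by $U$, with $P(g^2)\le\tau^2\le U^2$ for all its members $g$. Suppose that its $L^2(\nu)$-covering numbers at radius $\eta U$ are at most $(A/\eta)^v$ for all $\nu$ and all $0<\eta<1$, where $A,v\ge1$. With $\Lambda=v\log(CAU/\tau)$,

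$$
\mathbb E\sup_g|P_n(g)-P(g)|\le C\big(\tau\sqrt{\Lambda/n}+U\Lambda/n\big).
$$

**(F5)** (Lyapunov's convexity theorem.) If $P$ is atomless, $g_1,\dots,g_r$ are integrable and $k\ge1$, there is a measurable partition $B_1,\dots,B_k$ with $P(g_i1_{B_l})=P(g_i)/k$ for all $i$ and $l$.
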